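\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oy}{\overline{y}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
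{\bfseries\Large Sequential sampling of prices and optimal estimation rates\\[2mm]
for a jump-type Heston model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications}: 62M05, 62L05, 62F12, 91G70.}
\footnotetext{\textit{Key words and phrases}: jump-type Heston model, sequential design,
hidden volatility, Feller condition, optimal rate.}}

\begin{abstract}
We study the estimation of the rate of return $\mu$ in a jump-type Heston model from $n$
prices, when the volatility is hidden and each observation time may depend on the earlier
prices. Let $\nu$ be the Feller ratio and $\beta$ the activity index of the jumps.
For $\nu<1$ we work on a fixed time interval and on the event that the volatility reaches
zero there, apart from a set of arbitrarily small probability. If $\beta<1$, an explicit
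sampling rule gives $\sqrt n$-asymptotically normal estimators of $\mu$, of the constant term
in the volatility drift, of the volatility of volatility and of the correlation. No sequential
rule improves on this rate, and deterministic times give at most $n^{(1-\nu)/2}$ for $\mu$.
If $1<\beta<2$ and the jump law is known, we also determine the optimal rate for $\mu$, which
is slower. For $\nu=1$ and $\beta<1$, the continuous time maximum likelihood estimator of
$\mu$ on $[0,T]$, which has rate $T$, can be reproduced from $T^{2+o(1)}$ sequentially chosen
prices, and the exponent $2$ is optimal. With deterministic times, or with $1<\beta<2$, the
rate $T$ requires exponentially many prices.
\end{abstract}

\section{Introduction}

The rate of return of an asset is hard to estimate. Merton \cite{Mer} pointed out that, in a
Black--Scholes market, the precision is set by the length of the observation period and does not
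improve with more frequent sampling. In a Heston model the volatility may come close to zero,
and at such moments the price moves with little noise. The present paper determines how much an
observer can gain by searching for these moments, using nothing but finitely many prices.

We consider the jump-type Heston model
\begin{equation}\label{model}
 \begin{cases}
  \dd Y_t=\kappa(\theta-Y_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
  \dd S_t=\mu S_t\,\dd t+S_t\sqrt{Y_t}\,\dd Z_t+S_{t-}\,\dd L_t,
 \end{cases}
 \qquad Z:=\varrho W+\sqrt{1-\varrho^2}\,B,
\end{equation}
with $\theta,\kappa,\sigma>0$, $\mu\in\RR$, $|\varrho|<1$, and deterministic initial values
$Y_0=y_0>0$ and $S_0>0$. Here $(W,B)$ is a standard planar Wiener process, and $L$ is an
independent L\'evy process with triplet $(\gamma,0,m)$ for the truncation function
$z\bone_{\{|z|\le1\}}$, where $m$ is carried by $(-1,\infty)$. Put
\[
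 a:=\theta\kappa,\qquad \nu:=\frac{2a}{\sigma^2},\qquad \tau_0:=\inf\{t\ge0:Y_t=0\}.
\]
The time $\tau_0$ is finite almost surely if the Feller ratio $\nu$ is less than $1$, and
infinite otherwise.

Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} analysed the maximum likelihood estimator (MLE)
of $(\theta,\kappa,\mu)$ from a continuous record on $[0,T]$, for $\nu\ge1$. Their estimator
of $\mu$ satisfies
\begin{equation}\label{MLE}
 \widehat\mu_T-\mu=\int_0^T\frac{\dd Z_t}{\sqrt{Y_t}}\bigg/\int_0^T\frac{\dd t}{Y_t}.
\end{equation}
It has rate $\sqrt T$ for $\nu>1$. For $\nu=1$ they proved in \cite[Theorem 5.3]{BBKP} that
\begin{equation}\label{BBKPlimit}
 T(\widehat\mu_T-\mu)\distr
 \frac{\varrho\sigma}{\kappa\mathcal T}
 +\frac{\sigma\sqrt{1-\varrho^2}}{\kappa\sqrt{\mathcal T}}\,\mathcal Z
 \qquad\text{as $T\to\infty$,}
\end{equation}
where $\mathcal T$ is the hitting time of $1$ by a standard Wiener process and $\mathcal Z$ is
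an independent standard normal variable. The jumps have no effect on this limit, and only the
price has to be observed, because a continuous price path determines $Y$. This leaves open how
many prices the fast rate needs, whether the jumps remain harmless when the prices are counted,
and what is possible for $\nu<1$. In the last case the denominator in \eqref{MLE} becomes
infinite at $\tau_0$; see Ben Alaya and Kebaier \cite{BK}, and Desmettre, Leobacher and Rogers
\cite{DLR} for the consequences for changes of measure.

We mention the earlier work closest to these questions. Likelihood theory for a directly and
discretely observed process $Y$ has been developed by Ben Alaya, Kebaier and Tran \cite{BKT},
Cheng, Hufnagel and Masuda \cite{CHM}, and Ning \cite{Nin}. These papers use deterministic
times and a growing horizon, and the last one works under $\nu>1$. When a volatility staying
away from zero is seen only through $n$ equidistant prices on a bounded interval, the rate for
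its diffusion coefficient is $n^{1/4}$; see Hoffmann \cite{Hof} and Vetter \cite{Vet}.
A\"{\i}t-Sahalia and Mykland \cite{AM} studied random observation times which the statistician
does not control. In the numerical approximation of square root diffusions, adaptive choice of
the evaluation times of the driving noise can change the convergence order; see Hefter and
Herzwurm \cite{HH}, and Li, Qiao and Zhang \cite{LQZ}. We know of no corresponding result for
estimation from prices.

The aim of this paper is to solve the design problem for $\mu$ at the level of rates. In a
\emph{sequential design} each observation time is a function of the prices seen so far, and the
past cannot be revisited. The small jumps are described by an index $\beta\in(0,2)$ through the
conditions $(\mathrm A_\beta)$ and $(\mathrm B_\beta)$ of Section \ref{sec:prel}, and we write
\begin{equation}\label{p}
 p:=0\quad\text{if $\beta\le1$},\qquad p:=\frac{2\beta-2}{2-\beta}\quad\text{if $\beta>1$}.
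\end{equation}
Our results for $\mu$ are collected in the following table, where the law of $L$ is assumed known
if $\beta>1$. The first two rows refer to a fixed $T$ and to the event $\{\tau_0<T\}$, in the
sense of \eqref{attain} below. The last two refer to $T\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
 & times & $\beta<1$ & $1<\beta<2$\\
\hline
$\nu<1$: best rate & sequential & $\sqrt n$ & $n^{\frac{1-\nu}{2(1-\nu+p)}}$\\
from $n$ prices & deterministic & at most $n^{\frac{1-\nu}{2}}$
 & at most $n^{\frac{1-\nu}{2(1+p)}}$\\
\hline
$\nu=1$: prices needed & sequential & $T^{2+o(1)}$ & at least $\ee^{cT}$\\
for the rate $T$ & deterministic & at least $\ee^{cT}$ & at least $\ee^{cT}$\\
\hline
\end{tabular}
\end{center}

The paper is arranged in the following way. Section \ref{sec:prel} introduces the sampling rule
behind all our upper bounds: after each block of prices, the next spacing is taken proportional
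to a robust estimate of the current value of $Y$. Section \ref{sec:lower} contains the lower
bounds. In Section \ref{sec:times} we show that, for $\nu<1$ and $\beta<1$, blocks of a fixed
size suffice to make the observation times converge geometrically to a zero of $Y$.
Section \ref{sec:est} treats the estimators. Theorem \ref{rootn} gives joint
$\sqrt n$-asymptotic normality for $(\mu,a,\sigma,\varrho)$ when $\nu<1$ and $\beta<1$, with $m$
unknown. Theorem \ref{infvar} gives the optimal rate for $\mu$ when $\nu<1$ and $1<\beta<2$.
Theorem \ref{boundary} deals with $\nu=1$ and recovers the limit \eqref{BBKPlimit} when
$\beta<1$. The appendices collect auxiliary estimates and two martingale limit theorems.

The reason for the parametric rate is the scale invariance of the model near $Y=0$. Without
jumps, a return over a short step $h$ starting at level $y$ carries information of order
$h/(y+h)$ about $\mu$. Steps proportional to $Y$ therefore give a fixed amount of information
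per price. They are equal steps in the clock $\int\dd t/Y_t$ of Lamperti \cite{Lam}, which runs
to infinity by time $\tau_0$. The main work is to follow this clock without seeing $Y$.
Three limitations should be noted. Prices are observed without noise and may be arbitrarily
close in time. For $\beta=1$ we obtain only the optimal exponent. For $\nu=1$ our bounds on the
number of prices are of orders $T^2\log T$ and just above $T^2\log^2T$, so a logarithmic gap
remains.

\section{Preliminaries}\label{sec:prel}

The letters $c$ and $C$ denote positive constants which may change from line to line. The
filtration $(\cF_t)$ is generated by $(Y,S,L)$, and $\EE_y$ refers to the initial value $Y_0=y$.
By It\^o's formula, $X:=\log(S/S_0)$ satisfies
\begin{equation}\label{X}
 X_t=\mu t-\frac12\int_0^tY_s\,\dd s+M_t+J_t,\qquad M_t:=\int_0^t\sqrt{Y_s}\,\dd Z_s,
\end{equation}
where $J_t:=L_t+\sum_{s\le t}(\log(1+\Delta L_s)-\Delta L_s)$ is a L\'evy process independent
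of $(W,B)$. We write $\EE\,\ee^{\ii uJ_t}=\ee^{t\Psi(u)}$. For $\beta\in(0,2)$ we use two
conditions.
\begin{itemize}
\item[$(\mathrm A_\beta)$] We have $\int_{|z|\le r}z^2\,m(\dd z)\le Cr^{2-\beta}$ for
 $r\in(0,1]$. If $\beta<1$, we also require $L_t=\sum_{s\le t}\Delta L_s$.
\item[$(\mathrm B_\beta)$] Condition $(\mathrm A_\beta)$ holds, and
 $\int_{|z|\le r}z^2\,m(\dd z)\ge cr^{2-\beta}$ for $r\in(0,1]$.
\end{itemize}
The requirement for $\beta<1$ only fixes $\gamma$, which cannot be separated from $\mu$.
Compound Poisson processes and $L=0$ satisfy $(\mathrm A_\beta)$ for every $\beta$. Tempered
stable small jumps of index $\beta>1$ satisfy $(\mathrm B_\beta)$.

Let $\QQ$ be the law of the model
\begin{equation}\label{Q}
 \dd Y_t=a\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\qquad X_t=\mu t+M_t+J_t .
\end{equation}
It is obtained from the law $\PP$ of \eqref{model} by giving $W$ and $B$ drifts which are
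constant multiples of $\sqrt Y$. Since $Y$ does not explode under either law, $\PP$ and $\QQ$
are equivalent on every $\cF_T$; see \cite{CFY}. Under both, the law of $(Y_t,X_t-\mu t,J_t)_t$
is free of $\mu$. Under $\QQ$ we have the \emph{scaling property}: if $Y_0=y$, then
$(Y_{ht}/h,M_{ht}/h)_t$ is distributed as $(Y,M)$ with $Y_0=y/h$.

A \emph{design with budget $n$ and horizon $T$} is a sequence $0=s_0\le s_1\le\dots\le s_n\le T$
in which $s_{i+1}$ is a measurable function of $S_{s_0},\dots,S_{s_i}$. An estimator is a
measurable function of the observed prices. For fixed $T$ and $\nu<1$, we call a rate $r_n$
\emph{attainable} if, for every $\eta>0$ and every bounded interval $\mathcal M$, there are
designs with budget $n$, estimators $\tmu_n$ and a constant $K$ such that
\begin{equation}\label{attain}
 \limsup_{n\to\infty}\ \sup_{\mu\in\mathcal M}\
 \PP\bigl(r_n|\tmu_n-\mu|>K,\ \tau_0<T\bigr)\le\eta .
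\end{equation}
An attainable rate is \emph{optimal} if no $r_n'$ with $r_n'/r_n\to\infty$ is attainable.
The event $\{\tau_0<T\}$ has positive probability, which tends to $1$ as $T\to\infty$. The
restriction to it is necessary. Indeed, $\PP(\tau_0=T)=0$, and on $\{\tau_0>T\}$ a change of
$\mu$ amounts, given $W$, to a Cameron--Martin shift of $B$. Hence on that event even a
continuous record does not determine $\mu$.

Our sampling rule has four tuning constants: a block size $w=2v$ with $v$ odd, a ratio
$\delta\in(0,1]$, a floor $\vare\ge0$ and a ceiling $H\in(0,\infty]$. Put $t_0:=0$ and
$h_0:=\delta\wedge H$. Block $k$ consists of $w$ steps of length $h_k$, from $t_k$ to
$t_{k+1}:=t_k+wh_k$, and the price is observed after every step. Let
\[
 D_{k,i}:=X_{t_k+2ih_k}-2X_{t_k+(2i-1)h_k}+X_{t_k+(2i-2)h_k},\qquad i=1,\dots,v,
\]
and, with $q_0$ the median of the $\chi^2_1$ distribution, set
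\begin{equation}\label{rule}
 \hY_k:=\frac{\operatorname{median}(D_{k,1}^2,\dots,D_{k,v}^2)}{2q_0h_k},\qquad
 h_{k+1}:=\min\bigl\{H,\ \delta\,(\hY_k\vee\vare)\bigr\}.
\end{equation}
Second differences remove $\mu$, so these times do not depend on it. When a budget and a horizon
are imposed, we stop just before the first observation that would violate one of them.

\section{Information bounds for arbitrary designs}\label{sec:lower}

For a given design, let $\PP^*$ be the joint law of $(W_t)_{t\le T}$ and the observed prices.
We denote the total variation distance by $\|\cdot\|$.

\begin{Thm}\label{lower}
Let $\nu\le1$. Either let $L$ be arbitrary and put $p:=0$, or assume $(\mathrm B_\beta)$ with
$\beta\in(1,2)$ and define $p$ by \eqref{p}. There is a constant $C$ such that, for all
$n\ge T\ge1$, all designs with budget $n$ and horizon $T$, and all $\mu,\mu'\in\RR$,
\[
 \|\PP^*_\mu-\PP^*_{\mu'}\|\le C\,|\mu-\mu'|\sqrt{\cI},
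\]
the other parameters being fixed, where
\[
 \cI:=\begin{cases}
  T\,(n/T)^{(1-\nu)/(1-\nu+p)}&\text{if $\nu<1$},\\
  n/\log(\ee n/T)&\text{if $\nu=1$ and $p=0$},\\
  T\log(\ee n/T)&\text{if $\nu=1$ and $p>0$}.
 \end{cases}
\]
This remains true if $s_{i+1}$ may also depend on $(Y_t)_{t\le s_i}$. For deterministic designs
one can take $\cI:=T(n/T)^{(1-\nu)/(1+p)}$ if $\nu<1$, and $\cI:=T\log(\ee n/T)$ if $\nu=1$.
\end{Thm}

\begin{proof}
Add the times $1,2,\dots,\lfloor T\rfloor,T$ to the design. The new design is again sequential,
has at most $3n$ steps, and ends at $T$. In this section we write $h_i:=s_{i+1}-s_i\le1$ and
\[
 I_i:=\int_{s_i}^{s_{i+1}}Y_t\,\dd t,\qquad x_i:=\frac{h_i}{Y_{s_i}+h_i},
\]
and we omit steps of length zero.

Given the whole of $W$ and the earlier prices, $X_{s_{i+1}}-X_{s_i}$ has a density
$f_i(\cdot-\mu h_i)$. Here $f_i$ is the convolution of a Gaussian density of variance
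$(1-\varrho^2)I_i$ with the law of $J_{h_i}$, so it is smooth and positive. The score for $\mu$
is a sum of martingale differences, and the Fisher information is
\[
 \cJ(\mu)=\EE\sum_ih_i^2\int\frac{(f_i')^2}{f_i}.
\]
Integrating the derivative of the likelihood and using the Cauchy--Schwarz inequality, we get
$\|\PP^*_\mu-\PP^*_{\mu'}\|\le|\mu-\mu'|\sup\sqrt{\cJ}$. It remains to prove $\cJ\le C\cI$.
The Fisher information of a convolution is at most that of either factor. Lemma \ref{CIR}(i)
therefore gives, for every $L$,
\begin{equation}\label{J1}
 \cJ\le C\,\EE\sum_i\frac{h_i^2}{I_i}\le C\,\EE\sum_ix_i .
\end{equation}
If $p>0$, then Lemma \ref{Levy}(iii) and the identity $2-2/\beta=p/(1+p)$ give
\begin{equation}\label{J2}
 \cJ\le C\,\EE\sum_i\min\Bigl\{\frac{h_i^2}{I_i},\,h_i^{p/(1+p)}\Bigr\}.
\end{equation}

\emph{The case $p=0$, $\nu<1$.} Here $\cI=n$, and \eqref{J1} suffices.

\emph{The case $p>0$.} Let $\vare\in(0,1]$. If $h_i\le\vare^{1+p}$, the minimum in \eqref{J2} is
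at most $\vare^p$. Otherwise $h_i^{p/(1+p)}\le h_i/\vare$, and by Jensen's inequality the minimum
is at most
\[
 \frac{2h_i}{I_i/h_i+\vare}\le2\int_{s_i}^{s_{i+1}}\frac{\dd t}{Y_t+\vare}.
\]
Thus $\cJ\le Cn\vare^p+CT\sup_t\EE(Y_t+\vare)^{-1}$. Apply Lemma \ref{CIR}(ii) with
$\vare=(T/n)^{1/(1-\nu+p)}$.

\emph{The case $p=0$, $\nu=1$.} If $Y_0=y$, then $Y_h$ is distributed as
$\ee^{-\kappa h}\frac{\sigma^2}4|z+\mathcal B_t|^2$. Here $\mathcal B$ is a planar Wiener
process, $|z|^2=4y/\sigma^2$ and $t=(\ee^{\kappa h}-1)/\kappa\ge h$. The average of
$\log|z+\cdot|$ over a centred circle of radius $r$ is $\log(|z|\vee r)$, and $|\mathcal B_t|^2$
is exponential with mean $2t$. Hence
\[
 \EE_y\log Y_h\ge\log y-\kappa h+E_1\Bigl(\frac{2y}{\sigma^2h}\Bigr),\qquad
 E_1(\lambda):=\int_\lambda^\infty\frac{\ee^{-r}}r\,\dd r\ge\frac12\ee^{-2\lambda}.
\]
By induction this shows that every $\log Y_{s_i}$ is integrable, its positive part being
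dominated by $\sup_{t\le T}Y_t$. Summing over $i$, we obtain
\[
 \EE\sum_iE_1\Bigl(\frac2{\sigma^2x_i}\Bigr)\le\log\EE Y_T-\log y_0+\kappa T\le CT.
\]
So the expected number of $i$ with $x_i>2/(\sigma^2\lambda)$ is at most $CT\ee^{2\lambda}$.
By \eqref{J1}, $\cJ\le Cn/\lambda+CT\ee^{2\lambda}$. Take $\lambda=\frac14\log(\ee n/T)$.

\emph{Deterministic designs.} By \eqref{J1}, \eqref{J2} and Lemma \ref{CIR}(i),
\[
 \cJ\le C\sum_ih_i\,\EE\bigl(Y_{s_i}+h_i^{1/(1+p)}\bigr)^{-1}.
\]
By Lemma \ref{CIR}(ii), the $i$-th term is at most $Ch_i^{1-(1-\nu)/(1+p)}$ if $\nu<1$, and at
most $Ch_i\log(\ee/h_i)$ if $\nu=1$. Both functions of $h_i$ are concave and $\sum_ih_i=T$, so
Jensen's inequality finishes the proof.
\end{proof}

The next proposition concerns the other parameters. As $Y$ is hidden, $y_0$ is treated as unknown.

\begin{Pro}\label{lower2}
Let $L$ be arbitrary and $n\ge T\ge1$. Let $\PP^*_{r,\varrho'}$ correspond to the values
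$(r^2a,r\sigma,\varrho',r^2y_0)$ in place of $(a,\sigma,\varrho,y_0)$, with $\kappa$ and $\mu$
unchanged. For $(r,\varrho')$ near $(1,\varrho)$ and every design with budget $n$ and horizon $T$,
\[
 \|\PP^*_{1,\varrho}-\PP^*_{r,\varrho'}\|\le C\bigl(|r-1|+|\varrho'-\varrho|\bigr)\sqrt n .
\]
\end{Pro}

\begin{proof}
Enlarge the design as above. For the same $W$, the new volatility process is $r^2Y$. Put
$N_i:=\int_{s_i}^{s_{i+1}}\sqrt{Y_t}\,\dd W_t$. Given $W$, $J$ and the earlier prices, the $i$-th
increment of $X-J$ is Gaussian with mean $\mu h_i-r^2I_i/2+r\varrho'N_i$ and variance
$r^2(1-\varrho'^2)I_i$. So the Kullback--Leibler divergence is at most
\[
 C\bigl(|r-1|+|\varrho'-\varrho|\bigr)^2\,\EE\sum_i\bigl(1+I_i+N_i^2/I_i\bigr).
\]
We have $\EE\sum_iI_i\le CT$. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities and
Lemma \ref{CIR}(i) give $\EE(N_i^2/I_i\mid\cF_{s_i})\le C$. Now use Pinsker's inequality.
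\end{proof}

\begin{Rem}\label{twopoint}
Consider two sequences of parameters, as in Theorem \ref{lower} or Proposition \ref{lower2},
whose laws $\PP^*$ have total variation distance tending to $0$. Suppose that they differ by $d_n$
in some coordinate, and let $A$ be an event determined by $(W_t)_{t\le T}$. For any estimator of
that coordinate, one of the two probabilities of $A\cap\{|\text{error}|\ge d_n/2\}$ is at least
$\PP(A)/2-o(1)$. Take $A=\{\tau_0<T\}$, and replace the horizon by $T\vee1$ if necessary.
We obtain the upper limits on the rates in the first two rows of the table in the Introduction.
We also see that none of $a$, $\sigma$ and $\varrho$ can be estimated locally uniformly at a rate
faster than $\sqrt n$.
\end{Rem}

\section{Asymptotic behaviour of the observation times}\label{sec:times}

Until the end of Proposition \ref{ergodic} we work under $\QQ$, with
\[
 \nu<1,\qquad w=42,\qquad\vare=0,\qquad\alpha:=\frac{1-\nu}2 .
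\]
The value of $w$ is chosen so that $1/\hY_k$ has more than five moments.

First consider a single block, started from $Y_0=y\ge0$ with step $h>0$. Put $b:=y+h$,
$x:=h/b$ and $Y':=Y_{wh}$. For $j\in\RR^{21}$, let $\hY(j)$ be the statistic in \eqref{rule}
computed from $D_i^M+j_i$, where the $D^M_i$ are the second differences of $M$.

\begin{Lem}\label{block}
The following statements hold for all $y\ge0$ and $h>0$, with constants which are locally
uniform in $(a,\sigma,\varrho)$.
\begin{enumerate}
\item[\rm(i)] $\QQ(\hY(j)\le rb)\le Cr^{11/2}$ for all $j$ and $r>0$.
\item[\rm(ii)] If $\max_i|j_i|\le h$, then $\EE\,\hY(j)^q\le C_qb^q$ for all $q>0$.
\item[\rm(iii)] There are $\delta_0\in(0,1]$ and a function $V$ with
 $b^\alpha/2\le V(y,h)\le Cb^\alpha$ such that, for $\delta\le\delta_0$ and $\max_i|j_i|\le h$,
 \[
  \EE\,V\bigl(Y',\delta\hY(j)\bigr)\le\lambda V(y,h),\qquad\lambda:=1-c\delta\in(0,1).
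 \]
\end{enumerate}
\end{Lem}

\begin{proof}
By Lemma \ref{CIR}(i), for every $q\ge1$,
\begin{equation}\label{osc}
 \QQ\Bigl(\sup_{t\le wh}|Y_t-y|>b/4\Bigr)\le C_qx^q .
\end{equation}
Hence $\EE(b/(Y_t+h))^q\le C_q$ for $t\le wh$. Let $I_i$ be the integral of $Y$ over the $i$-th
pair of steps. The Markov property and Lemma \ref{CIR}(i) show that $I_i/(hb)$ has bounded
moments of every positive and negative order. This gives (ii), by the Burkholder--Davis--Gundy
inequality. Given $W$, the $D_i^M$ are independent Gaussian variables with variances
$(1-\varrho^2)I_i$. The event in (i) requires $(D_i^M+j_i)^2\le2q_0hrb$ for at least $11$
indices, and each of these inequalities has conditional probability at most $C(rhb/I_i)^{1/2}$.
H\"older's inequality yields (i).

For (iii), we first show that there are $c_1\in(0,\frac14]$ and $C_1\ge1$ with
\begin{equation}\label{drift}
 \EE\,(Y')^\alpha\le y^\alpha-c_1b^\alpha x+C_1b^\alpha x^2 .
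\end{equation}
For $x>\frac12$ this holds with a large $C_1$, since $\EE Y'\le Cb$. For $x\le\frac12$, put
$z:=(Y'-y)/y$ and $t:=wh/y\in[wx,2wx]$. Then $\EE z=at$, $\EE z^2=\sigma^2t+O(t^2)$ and
$\EE z^3=O(t^2)$. On $[-1,\infty)$ the function $(1+z)^\alpha$ lies below its Taylor polynomial
of degree three. Therefore
\[
 \EE(1+z)^\alpha\le1+\alpha\Bigl(a-\frac{(1-\alpha)\sigma^2}2\Bigr)t+Ct^2
 =1-\frac{\alpha^2\sigma^2}2\,t+Ct^2,
\]
which gives \eqref{drift}. Define
\[
 V(y,h):=y^\alpha-c_1b^\alpha x+2C_1b^\alpha x^2 .
\]
Since $y^\alpha\ge b^\alpha(1-x)$, we have $b^\alpha/2\le V\le3C_1b^\alpha$.

Let $h':=\delta\hY(j)$, $b':=Y'+h'$ and $x':=h'/b'$. By (i) and (ii), the event
$\{\hY(j)\ge cb,\ b'\le Cb\}$ has probability at least $\frac12$ for suitable constants. Thus
\[
 \EE\bigl[(b')^\alpha x'\bigr]=\EE\bigl[h'(b')^{\alpha-1}\bigr]\ge c\delta b^\alpha .
\]
Next, $(b')^\alpha(x')^2$ is at most $C(h')^2b^{\alpha-2}$ when $Y'\ge b/4$, and it is always at
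most $(h')^\alpha$. We have $\QQ(Y'<b/4)\le Cx^4$, by \eqref{osc} if $x\le\frac12$ and trivially
otherwise. So (ii) and the Cauchy--Schwarz inequality give
\[
 \EE\bigl[(b')^\alpha(x')^2\bigr]\le C\delta^2b^\alpha+C\delta^\alpha b^\alpha x^2 .
\]
Combining these bounds with \eqref{drift}, we get
\[
 \EE\,V(Y',h')\le V(y,h)-(c\delta-C\delta^2)b^\alpha-(C_1-C\delta^\alpha)b^\alpha x^2,
\]
and (iii) follows for small $\delta$.
\end{proof}

We return to the full rule \eqref{rule}. Put $b_k:=Y_{t_k}+h_k$ and $\zeta:=\lim_kt_k$. For
$\beta<1$, let $\iota:=(1-\beta)/(1+\beta)$, and call block $k$ \emph{spoiled} if
\[
 \sum_{t_k<t\le t_{k+1}}|\Delta J_t|>h_k^{1+\iota}\qquad\text{or}\qquad\delta\hY_k>H .
\]

\begin{Pro}\label{capture}
Assume $(\mathrm A_\beta)$ with $\beta<1$, and let $\delta\le\delta_0$ and $H\in(0,1]$.
Then, $\QQ$-almost surely, only finitely many blocks are spoiled and $b_k=O(\lambda^k)$.
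In particular, $\zeta<\infty$ and $Y_\zeta=0$. Moreover, for fixed $\delta$, the family
$(\zeta-\tau_0)/H$, $H\in(0,1]$, is tight under $\QQ$.
\end{Pro}

\begin{proof}
Constants in this proof may depend on $\delta$, but not on $H$.

\emph{Step 1: starting from a small state.} Put $\alpha':=\alpha\wedge\iota$, and note that
$1-\beta(1+\iota)=\iota$. By Lemmas \ref{Levy}(ii) and \ref{block}(ii), the probability that
block $k$ is spoiled, given $\cF_{t_k}$, is at most
\[
 1\wedge(Ch_k^\iota+Cb_k/H)\le C(b_k/H)^{\alpha'}.
\]
In an unspoiled block the second differences of $J$ are bounded by $h_k$, and
$h_{k+1}=\delta\hY_k$. Let $A_{k,i}$ be the event that none of the blocks $k,\dots,k+i-1$ is
spoiled. As $J$ is independent of $(W,B)$ and $V\ge0$, iteration of Lemma \ref{block}(iii) gives
\[
 \EE\bigl(b_{k+i}^\alpha\bone_{A_{k,i}}\mid\cF_{t_k}\bigr)\le C\lambda^ib_k^\alpha .
\]
By Jensen's inequality, block $k+i$ is the first spoiled one from $k$ on with conditional
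probability at most $C\lambda^{i\alpha'/\alpha}(b_k/H)^{\alpha'}$. By Markov's inequality,
$A_{k,i}\cap\{b_{k+i}>H\lambda^i\}$ has conditional probability at most
$C\lambda^{i(1-\alpha)}(b_k/H)^\alpha$. Let $\cE_k$ be the event that no block from $k$ on is
spoiled and $b_{k+i}\le H\lambda^i$ for all $i\ge0$. Summing over $i$, we obtain
\begin{equation}\label{trap}
 \QQ(\cE_k\mid\cF_{t_k})\ge1-C_2(b_k/H)^{\alpha'} .
\end{equation}
On $\cE_k$ we have $\zeta\le t_k+CH$. Fix $r\in(0,1)$ with $C_2r^{\alpha'}\le\frac12$.

\emph{Step 2: reaching a small state.} Let $\tau$ be a finite stopping time with $Y_\tau=0$.
On $\{\zeta>\tau\}$, let $t_k$ be the first starting time of a block in $[\tau,\infty)$, so that
$t_k\le\tau+wH$. By scaling, $Y$ stays below $rH/2$ on $[\tau,\tau+wH]$ with a positive
conditional probability which does not depend on $H$.

Suppose that $Y_{t_k}\le rH/2$. If $h_k\le rH/2$, then $b_k\le rH$. Otherwise
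$(Y_{t_k},h_k)/H$ lies in the compact set $[0,r/2]\times[r/2,1]$, and $Y_{t_{k+1}}\le rH/2$ has
conditional probability bounded below. Given also $W$ and $J$, the variables $D_{k,i}/H$ are
independent and Gaussian. Their means, variances and inverse variances are tight, uniformly in
the state and in $H$. For the jump part of the means this follows from Lemma \ref{Levy}(ii),
which shows that $H^{-1}\sum_{t\le wH}|\Delta J_t|\to0$ in probability as $H\to0$. Consequently
the event $\{Y_{t_{k+1}}\le rH/2,\ \delta\hY_k\le rH/2\}$, on which $b_{k+1}\le rH$, also has
conditional probability bounded below. In both cases \eqref{trap} gives
\[
 \QQ(\zeta\le\tau+C_3H\mid\cF_\tau)\ge c_3>0 .
\]
Starting from $\tau_0$, let $\tau_{i+1}$ be the first zero of $Y$ after $\tau_i+C_3H$. Then
$\QQ(\zeta>\tau_i)\le(1-c_3)^i$. The variables $(\tau_{i+1}-\tau_i)/H$ are finite and, by
scaling, independent with a common law free of $H$. Hence $\zeta<\infty$ almost surely, and
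$(\zeta-\tau_0)^+/H$ is tight.

\emph{Step 3: conclusion.} As $\zeta<\infty$, we have $h_k\to0$ and $b_k\to Y_\zeta$. By Lemma
\ref{block}(i), the event $\{h_{k+1}\ge H\wedge c\delta b_k\}$ has conditional probability at
least $\frac12$, so it occurs infinitely often. Thus $b_k\to0$, $Y_\zeta=0$ and
$\zeta\ge\tau_0$. Taking expectations in \eqref{trap}, with the error term capped at $1$, we get
$\QQ(\cE_k)\to1$. So almost surely some $\cE_k$ occurs.
\end{proof}

Put $U_k:=Y_{t_k}/h_k$. For $u\ge0$, let $\Pi(u,\cdot)$ be the law of $Y'/(\delta\hY(0))$ for a
single block with $y=u$ and $h=1$.

\begin{Pro}\label{ergodic}
Under the assumptions of Proposition \ref{capture}, the kernel $\Pi$ has a unique invariant
probability $\pi$. Further, $\QQ$-almost surely, $\sup_NN^{-1}\sum_{k<N}U_k^{9/2}<\infty$, and
$N^{-1}\sum_{k<N}f(U_k)\to\int f\,\dd\pi$ for every continuous $f$ with $f(u)=O(1+u^4)$.
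\end{Pro}

\begin{proof}
Solutions of \eqref{Q} started from $u$ and $u'$ with the same noise satisfy
$\EE|Y^u_t-Y_t^{u'}|=|u-u'|$. Since $|\sqrt y-\sqrt{y'}|^2\le|y-y'|$, it follows that $\Pi$ is
Feller on $[0,\infty)$. Given $W$, the variable $\hY(0)$ has a positive density on $(0,\infty)$,
so each $\Pi(u,\cdot)$ is equivalent to Lebesgue measure. Hence there is at most one invariant
probability. Lemma \ref{block}(i) and H\"older's inequality give
$\sup_u\int z^5\,\Pi(u,\dd z)<\infty$.

Let $\hY_k^M$ be $\hY_k$ computed from $M$ instead of $X$, and put
$U^*_{k+1}:=Y_{t_{k+1}}/(\delta\hY^M_k)$. By scaling, the law of $U^*_{k+1}$ given $\cF_{t_k}$ is
$\Pi(U_k,\cdot)$. For all large $k$ the block is unspoiled, and so
$|\hY_k^{1/2}-(\hY^M_k)^{1/2}|\le Ch_k^{1/2+\iota}$. By Lemma \ref{block}(i) and the
Borel--Cantelli lemma, $\hY_k^M\ge h_k/k$ for all large $k$. As $h_k$ decays geometrically, we
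conclude that $U_k/U_k^*\to1$.

Theorem \ref{mart}(i), with $q=10/9$, shows that
\[
 \frac1N\sum_{k<N}\bigl(f(U^*_{k+1})-\Pi f(U_k)\bigr)\to0\qquad\text{almost surely}
\]
for $f(u)=u^{9/2}$, and for all $f$ in a countable dense subset of $C_c[0,\infty)$. The first
choice gives the moment bound, hence tightness of the empirical measures of $(U_k)$. The second
choice and the Feller property show that each of their limit points is invariant. So they
converge to $\pi$, and the moment bound gives the required uniform integrability.
\end{proof}

With long blocks the rule follows $Y$ uniformly. From now on $w$ and $\vare$ are general. Put
$\oY:=Y\vee\vare$. For $\eta\in(0,\frac1{20}]$, call block $k$ \emph{$\eta$-accurate} if
\[
 \sup_{t_k\le t\le t_{k+1}}|Y_t-Y_{t_k}|\le\eta\oY_{t_k}\qquad\text{and}\qquad
 |\hY_k-Y_{t_k}|\le\eta\oY_{t_k}.
\]
Let $H=\infty$. If block $k-1$ is $\eta$-accurate, then $h_k\le2\delta\oY_{t_k}$. If block $k$
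is $\eta$-accurate as well, then
\begin{equation}\label{clock}
 |\delta\oY_t/h_k-1|\le4\eta,\qquad t\in[t_k,t_{k+1}].
\end{equation}

\begin{Lem}\label{track}
Assume $(\mathrm A_\beta)$, define $p$ by \eqref{p}, and work under $\PP$ or $\QQ$. For each
$\eta$ there are $c,C>0$, and $c_*>0$ depending only on $\eta$, $\beta$ and $m$, with the
following property. Suppose that a block starts from $y$ with step $h$, and that
$\oy:=y\vee\vare$ satisfies
\begin{equation}\label{small}
 wh\le c\,(1\wedge\oy),\qquad h\oy\le c,\qquad h^{1/(1+p)}\le c_*\oy .
\end{equation}
Then the block fails to be $\eta$-accurate with probability at most
$C\ee^{-cw}+C\ee^{-c\oy/(wh)}$.
\end{Lem}

\begin{proof}
Let $\eta_1$ be a small multiple of $\eta$, and stop $Y$ when $|Y-y|$ reaches $\eta_1^3\oy$.
Within the block, the drift of the stopped process contributes at most
$(a+2\kappa\oy)wh\le\eta_1^3\oy/2$, and its quadratic variation is at most $2\sigma^2\oy wh$.
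By the exponential martingale inequality, stopping occurs within the block with probability at
most $2\ee^{-c\oy/(wh)}$.

Compute the second differences $D_i$ with the stopped $Y$ in place of $Y$. Then
\[
 \frac{D_i}{\sqrt{2h\oy}}=\sqrt{y/\oy}\;G_i+e_i,
\]
where the normalized second differences $G_i$ of $Z$ are independent and standard normal. The
error $e_i$ has three parts. The first is a stochastic integral with conditional variance at most
$\eta_1^3$. The second is a drift term bounded by $\sqrt{h\oy}\le\eta_1$. The third comes from
$J$. By Lemma \ref{Levy}(i), with $\beta':=\beta\vee1$, it exceeds $\eta_1$ in modulus with
probability at most
\[
 Ch\bigl(\eta_1\sqrt{h\oy}\bigr)^{-\beta'}
 =C\eta_1^{-\beta'}\bigl(h^{1/(1+p)}/\oy\bigr)^{\beta'/2}\le\eta_1,
\]
provided that $c_*$ is small. So $|e_i|>3\eta_1$ has probability at most $2\eta_1$ given the past
of the $i$-th pair of steps.

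Now apply the Azuma--Hoeffding inequality. Outside an event of probability $C\ee^{-cw}$, at most
$3\eta_1v$ of the $|e_i|$ exceed $3\eta_1$, and the empirical quantiles of the $|G_i|$ of orders
$\frac12\pm4\eta_1$ differ from $\sqrt{q_0}$ by at most an absolute constant times $\eta_1$.
The same kind of bound then holds for $|(\hY/\oy)^{1/2}-(y/\oy)^{1/2}|$, which proves the lemma.
\end{proof}

\section{Asymptotic behaviour of the estimators}\label{sec:est}

We start with jumps of index $\beta<1$. Use the rule \eqref{rule} with $w=42$ and $\vare=0$ for
$N$ blocks, that is, for $n=42N$ prices. Divide each of the $n$ increments of $X$ by the length
of its step, and arrange these normalized returns in $n/2$ consecutive pairs $(R_1,R_2)$. Let
$\langle\cdot\rangle$ denote the average over the pairs. Put
$\tmu_n:=\langle(R_1+R_2)/2\rangle$, $\widetilde G_i:=R_i-\tmu_n$, and
\begin{equation}\label{moments}
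 \widetilde a_n:=\langle\widetilde G_2^2-\widetilde G_1^2\rangle,\qquad
 \widetilde\xi_n:=\frac{\langle\widetilde G_1\widetilde G_2^2\rangle}
                       {\langle\widetilde G_1^2\rangle},\qquad
 \widetilde\chi_n:=\frac{\langle6\widetilde G_1^2\widetilde G_2^2-2\widetilde G_1^4\rangle}
                        {\langle\widetilde G_1^2\rangle}.
\end{equation}
Finally, let $\widetilde\sigma_n:=(\widetilde\chi_n-6\widetilde a_n-2\widetilde\xi_n^2)^{1/2}$
and $\widetilde\varrho_n:=\widetilde\xi_n/\widetilde\sigma_n$. Throughout this section, an
estimator is set to $0$ where its formula is undefined.

\begin{Thm}\label{rootn}
Let $\nu<1$ and $T>0$, and assume $(\mathrm A_\beta)$ with $\beta<1$. Let $\delta\le\delta_0$,
where $\delta_0$ is taken from Lemma \ref{block}, and let $H\in(0,1]$. Let $\zeta$ be the limit
of the observation times.
\begin{enumerate}
\item[\rm(i)] We have $\{\zeta<T\}\subset\{\tau_0<T\}$ almost surely, and
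 $\PP(\tau_0<T\le\zeta)\to0$ as $H\downarrow0$.
\item[\rm(ii)] Almost surely on $\{\zeta<T\}$, the estimators
 $(\tmu_n,\widetilde a_n,\widetilde\sigma_n,\widetilde\varrho_n)$ converge to
 $(\mu,a,\sigma,\varrho)$. If $\PP(\zeta<T)>0$, then, under $\PP(\,\cdot\mid\zeta<T)$,
 \[
  \sqrt n\,\bigl(\tmu_n-\mu,\ \widetilde a_n-a,\ \widetilde\sigma_n-\sigma,\
  \widetilde\varrho_n-\varrho\bigr)\distr\mathcal N_4(0,\boldsymbol V)
  \qquad\text{as $n\to\infty$.}
 \]
 The matrix $\boldsymbol V$ depends only on $(a,\sigma,\varrho,\delta)$, and
 $\boldsymbol V_{11}=21a+\int u\,\pi(\dd u)$.
\end{enumerate}
In particular, $\sqrt n$ is the optimal rate for $\mu$.
\end{Thm}

\begin{Rem}
One value of $\delta$ serves for all $(a,\sigma,\varrho)$ in a compact subset of
$\{0<2a<\sigma^2,\ |\varrho|<1\}$, and for all $\mu$, $\kappa$, $y_0$ and all admissible $m$.
The proof also shows that the sample variance of the normalized returns converges to
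$\boldsymbol V_{11}$. Hence the ordinary Student interval for their mean is an asymptotically
valid confidence interval for $\mu$, conditionally on $\{\zeta<T\}$. The only property of $\PP$
that we use is absolute continuity with respect to $\QQ$ on $\cF_T$. Thus (i) and (ii) persist
under any absolutely continuous change of the risk premia.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{rootn}]
Part (i) follows from Proposition \ref{capture}, since the events involved belong to $\cF_T$.

For (ii), we first derive four moment identities under $\QQ$. Let $Y_0=y$,
$\varphi(t):=yt+at^2/2$ and $K:=3a+\sigma^2+2\varrho^2\sigma^2$. It\^o's formula gives, in turn,
\begin{gather*}
 \EE M_t^2=\varphi(t),\qquad\EE M_tY_t=\varrho\sigma\varphi(t),\qquad
 \EE Y_t^2=y^2+(2a+\sigma^2)\varphi(t),\\
 \EE M_t^2Y_t=y^2t+K\int_0^t\varphi(s)\,\dd s,\qquad
 \EE M_1^4=6\int_0^1\EE M_t^2Y_t\,\dd t=3y^2+K\Bigl(y+\frac a4\Bigr).
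\end{gather*}
Put $G_1:=M_1$ and $G_2:=M_2-M_1$, so that $\EE(G_2^2\mid\cF_1)=Y_1+a/2$. Let
$\xi:=\varrho\sigma$ and $\chi:=K+3a$. It follows that, for every $y\ge0$, the vector
\begin{equation}\label{estfun}
 \Bigl(\frac{G_1+G_2}2,\quad G_2^2-G_1^2-a,\quad G_1G_2^2-\xi G_1^2,\quad
 6G_1^2G_2^2-2G_1^4-\chi G_1^2\Bigr)
\end{equation}
has mean zero.

For a pair of steps in block $k$, let $G_1$ and $G_2$ now denote the two increments of $M$ divided
by $h_k$. Let $\Gamma_k$ be the sum of the vectors \eqref{estfun} over that block. By scaling,
\[
 \EE(\Gamma_k\mid\cF_{t_k})=0,\qquad
 \EE(\Gamma_k\Gamma_k^\top\mid\cF_{t_k})=\Sigma(U_k),\qquad
 \EE(|\Gamma_k|^{9/4}\mid\cF_{t_k})\le C(1+U_k^{9/2}),
\]
where $\Sigma$ is a polynomial of degree at most four. Each $U_k$ has a finite fifth moment by
Lemma \ref{block}(i), so $\Gamma_k$ is square integrable. By Proposition \ref{ergodic} and
Theorem \ref{mart}(ii), $N^{-1/2}\sum_{k<N}\Gamma_k$ converges in law to
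$\mathcal N_4(0,\int\Sigma\,\dd\pi)$ under every probability absolutely continuous with respect
to $\QQ$. Likewise, Proposition \ref{ergodic} and Theorem \ref{mart}(i) with $q=2$ show that all
averages $\langle G_1^iG_2^j\rangle$ with $i+j\le4$ converge almost surely. Their limits depend
only on $(a,\sigma,\varrho,\delta)$, and $m_2:=\lim\langle G_1^2\rangle\ge a/2$.

In all but finitely many blocks we have $|R_i-\mu-G_i|\le h_k^\iota$, which decays geometrically,
while the $G_i$ grow at most polynomially in $k$. So replacing $G_i$ by $R_i-\mu$ changes each of
the above averages by $O(1/n)$. The estimators
$(\tmu_n,\widetilde a_n,\widetilde\xi_n,\widetilde\chi_n)$ solve the equations obtained by
setting the average of \eqref{estfun} to zero, with $R_i-\mu$ in place of $G_i$. Their
consistency follows from the explicit formulas. The Jacobian of the system converges, uniformly
near the true value, and its limit at the true value is a triangular matrix with diagonal
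$-(1,1,m_2,m_2)$. A Taylor expansion gives joint asymptotic normality. The delta method transfers
it to $(\mu,a,\sigma,\varrho)$. The $i$-th normalized increment of $M$ in block $k$ has
conditional variance $U_k+a(i-\frac12)$, and averaging over $i\le42$ gives $\boldsymbol V_{11}$.

On $\{\zeta<T\}$ all the estimators are $\cF_T$-measurable, and on $\cF_T$ the measure
$\PP(\,\cdot\mid\zeta<T)$ has a density with respect to $\QQ$. This proves (ii). The joint law of
$\zeta$ and $\tmu_n-\mu$ is free of $\mu$, so \eqref{attain} holds with $r_n=\sqrt n$ for a
sufficiently small $H$. Optimality follows from Remark \ref{twopoint}.
\end{proof}

We turn to $\beta\in(1,2)$. The jumps now dominate the smallest returns, so we use bounded
functions of the returns. Such functions are biased by the correlation $\varrho$, and the bias is
of the same order as $\mu$ itself. We remove it by extrapolating in the step length. Bias
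correction of empirical characteristic functions under jumps of infinite variation is also the
method of Jacod and Todorov \cite{JT} for integrated volatility.

Let $c_*$ be the constant of Lemma \ref{track} for $\eta=\frac1{20}$. For small $\vare>0$, use
the rule \eqref{rule} on $[0,T]$ with
\[
 H=\infty,\qquad\delta=\tfrac12c_*^{1+p}\vare^p,\qquad w\sim\log^2(1/\vare).
\]
Put $h:=\delta\vare$, $\ell:=\lceil1/p\rceil$ and $\omega_j:=(-1)^{j+1}\binom\ell j$. In every
block with $h_k=h$, form $\lfloor w/\ell^2\rfloor$ disjoint groups of $\ell^2$ consecutive steps.
Let $\mathcal G$ be the set of starting times of the groups which end by time $T$. For
$t\in\mathcal G$, $1\le j\le\ell$ and $q\in\{1,2\}$, let
\[
 e_{t,j}(u):=\exp\bigl\{\ii u(X_{t+j^2h}-X_t)-j^2h\Psi(u)\bigr\},\qquad
 u_q:=\frac q{\sqrt{8\vare h}},\qquad d_q:=u_qh=q\sqrt{\delta/8},
\]
and define
\begin{align*}
 F_{q,0}&:=\sum_{t\in\mathcal G}\sum_{j=1}^\ell\omega_j\operatorname{Re}e_{t,j}(u_q/j),\\
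 F_{q,1}&:=\sum_{t\in\mathcal G}\sum_{j=1}^\ell\frac{\omega_j}{jd_q}
   \operatorname{Re}\bigl[e_{t,j}(u_q/j)-e_{t,j}\bigl((1+jd_q)u_q/j\bigr)\bigr],\\
 F_{q,2}&:=\sum_{t\in\mathcal G}\sum_{j=1}^\ell\frac{\omega_j}{jd_q}
   \operatorname{Im}e_{t,j}(u_q/j),\\
 \tmu^\vare&:=\frac{F_{1,2}F_{2,1}-F_{2,2}F_{1,1}}{F_{1,0}F_{2,1}-F_{2,0}F_{1,1}} .
\end{align*}
For a given $\vare$, this procedure uses the law of $L$ but none of $\theta$, $\kappa$, $\sigma$,
$\varrho$ and $y_0$.

\begin{Thm}\label{infvar}
Let $\nu<1$ and $T>0$, and assume $(\mathrm A_\beta)$ with $\beta\in(1,2)$ and with known
$(\gamma,m)$. As $\vare\downarrow0$, the number of observed prices is
$O_{\PP}(\vare^{-(1-\nu+p)})$, and
\[
 (\tmu^\vare-\mu)\bone_{\{\tau_0<T\}}=O_{\PP}\bigl(\vare^{(1-\nu)/2}\bigr),
\]
uniformly for $\mu$ in bounded sets. Consequently, with $\vare$ chosen in terms of $n$ and $\nu$,
the rate $n^{(1-\nu)/(2(1-\nu+p))}$ is attainable. Under $(\mathrm B_\beta)$ it is optimal.
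\end{Thm}

\begin{Rem}
Condition $(\mathrm A_1)$ implies $(\mathrm A_\beta)$ for every $\beta>1$. So, for a known jump
law satisfying $(\mathrm A_1)$, every rate $n^r$ with $r<\frac12$ is attainable. By Theorem
\ref{lower}, no rate faster than $\sqrt n$ is.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{infvar}]
It suffices to argue under $\QQ$. Put $n_\vare:=\vare^{-(1-\nu+p)}$.

\emph{Step 1: the design.} If $h_k\le2\delta\oY_{t_k}$ and $Y_{t_k}\le\log(1/\vare)$, then
\eqref{small} holds for small $\vare$. It also holds for the first block. At most
$1+T/h$ blocks start before $T$, and the failure probability in Lemma \ref{track} is smaller than
any power of $\vare$. By induction on $k$ and a union bound, all these blocks are
$\frac1{20}$-accurate with probability tending to $1$. On this event, \eqref{clock} bounds the
number of prices by
\[
 w+\frac2\delta\int_0^T\frac{\dd t}{Y_t\vee\vare},
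\]
which is $O_\QQ(n_\vare)$ by Lemma \ref{CIR}(ii). In particular $|\mathcal G|=O_\QQ(n_\vare)$.

Put $z_t:=Y_t/(8\vare)$. On the same event, $z_t\le\frac14$ for all $t\in\mathcal G$. Also, any
block during which $Y$ visits $[\vare/4,\vare/2]$ has step $h$, and $Y\ge\vare/8$ throughout it.
The occupation measure of $Y$ on $[0,T]$ has the form $\Lambda_T^y\,y^{\nu-1}\dd y$. The local
time $\Lambda^y_T$ is continuous in $y\ge0$, and $\Lambda_T^0>0$ almost surely on
$\{\tau_0<T\}$; see \cite[Chapter II]{BS}. So the time spent in $[\vare/4,\vare/2]$ is
$(c\Lambda_T^0+o(1))\vare^\nu$. Since $wh=o(\vare^\nu)$ and $\vare^\nu/h$ is a constant multiple of
$n_\vare$, we obtain
\begin{equation}\label{enough}
 |\mathcal G|\ge\sum_{t\in\mathcal G}z_t\ge\bigl(c\Lambda_T^0-o_\QQ(1)\bigr)n_\vare
\end{equation}
with probability tending to $1$.

\emph{Step 2: the bias.} The affine transform formula \cite{Hes} for the model \eqref{Q} reads
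\[
 \EE\bigl(e_{t,j}(u)\mid\cF_t\bigr)=\Phi(uj^2h,\,u^2j^2hY_t),\qquad
 \Phi(d,z):=\exp\Bigl\{\ii\mu d+a\int_0^dg+z\,\frac{g(d)}d\Bigr\},
\]
where $g'=\frac{\sigma^2}2g^2+\ii\varrho\sigma g-\frac12$ and $g(0)=0$. The function $g$ is
holomorphic near $0$, with
\[
 \frac{g(d)}d=-\frac12-\frac{\ii\varrho\sigma}4\,d+O(d^2).
\]
Hence $d\mapsto\Phi(d,z)$ and $d\mapsto\Phi(d(1+d),z(1+d)^2)$ are holomorphic and bounded on a
fixed disc around $0$, uniformly in $z\ge0$ and in bounded $\mu$. It follows that the three
functions
\[
 \operatorname{Re}\Phi(d,z),\qquad
 \frac{\operatorname{Re}[\Phi(d,z)-\Phi(d(1+d),z(1+d)^2)]}d,\qquad
 \frac{\operatorname{Im}\Phi(d,z)}d
\]
of small real $d$ have uniformly bounded derivatives of each order. Their values at $d=0$ are
\[
 f_0(z):=\ee^{-z/2},\qquad f_1(z):=z\ee^{-z/2},\qquad
 f_2(z):=\mu f_0(z)-\frac{\varrho\sigma}4f_1(z).
\]
The conditional mean of the term of $F_{q,i}$ belonging to $t$ is the corresponding function,
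evaluated at $(jd_q,q^2z_t)$ and summed against $\omega_j$. For a smooth $f$ we have
$|\sum_j\omega_jf(jd)-f(0)|\le d^\ell\sup|f^{(\ell)}|$. So this conditional mean equals
$f_i(q^2z_t)+O(\delta^{\ell/2})$, and $\delta^{\ell/2}\le C\vare^{1/2}$.

\emph{Step 3: the error.} The product $hu_q^\beta$ does not depend on $\vare$. By Lemma
\ref{Levy}(i), all the variables $e_{t,j}(\cdot)$ used above are therefore bounded, and each term
of $F_{q,i}$ is $O(\delta^{-1/2})$. The groups are disjoint, and whether a group is used is known
when it starts. Thus the centred terms are martingale differences. Stopping their sum after a
large multiple of $n_\vare$ terms, we get
\begin{equation}\label{Fexp}
 F_{q,i}=\sum_{t\in\mathcal G}f_i(q^2z_t)
 +O_\QQ\bigl(\sqrt{n_\vare/\delta}+n_\vare\vare^{1/2}\bigr)
 =\sum_{t\in\mathcal G}f_i(q^2z_t)+O_\QQ\bigl(n_\vare\vare^{(1-\nu)/2}\bigr).
\end{equation}
The main terms are $O_\QQ(n_\vare)$, and inserting them into the formula for $\tmu^\vare$ gives
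exactly $\mu$. Since $z_t\le\frac14$, the denominator formed from them is at least
\[
 (4\ee^{-5/8}-1)\,|\mathcal G|\sum_{t\in\mathcal G}z_t\ge|\mathcal G|\sum_{t\in\mathcal G}z_t .
\]
The error bound now follows from \eqref{enough} and \eqref{Fexp}.

For a budget $n$, take $\vare=(K/n)^{1/(1-\nu+p)}$. If $K$ is large, the budget is exceeded with
arbitrarily small probability, so the stated rate is attainable. Optimality follows from Theorem
\ref{lower} and Remark \ref{twopoint}.
\end{proof}

Finally, let $\nu=1$ and $T\to\infty$. Given budgets $n_T$, put
$K_T:=\min\{n_T/(T^2\log^2T),\sqrt T\}$. Use the rule \eqref{rule} with
\[
 H=\infty,\qquad\vare=0,\qquad w\sim K_T^{1/4}\log T,\qquad\delta=K_T^{-1/2}(\log T)^{-2}.
\]
Let $\tmu_T$ be the arithmetic mean of the normalized returns over those observed steps whose
length is at most $\ee^{-\sqrt T}$. No parameter of the model enters this procedure.

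\begin{Thm}\label{boundary}
Let $\nu=1$.
\begin{enumerate}
\item[\rm(i)] Assume $(\mathrm A_\beta)$ with $\beta<1$, and let $n_T/(T^2\log^2T)\to\infty$.
 Then $T(\tmu_T-\widehat\mu_T)\to0$ in probability, where $\widehat\mu_T$ is the MLE in
 \eqref{MLE}. Hence $T(\tmu_T-\mu)$, whose law is free of $\mu$, has the limit \eqref{BBKPlimit}.
\item[\rm(ii)] Let $L$ be arbitrary. Suppose that estimators $\mu_T^*$, based on designs with
 budget $n_T$ and horizon $T$, satisfy $T(\mu^*_T-\mu)=O_\PP(1)$ uniformly for $\mu$ in some
 non-degenerate interval. Then $n_T\ge cT^2\log T$ for all large $T$. If the designs are
 deterministic, or if $(\mathrm B_\beta)$ holds with $\beta\in(1,2)$, then $n_T\ge\ee^{cT}$ for
 all large $T$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) By Ben Alaya and Kebaier \cite[Proposition 4]{BK},
\begin{equation}\label{info}
 \frac1{T^2}\int_0^T\frac{\dd t}{Y_t}\distr\frac{\kappa^2}{\sigma^2}\,\mathcal T .
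\end{equation}
By Lemma \ref{CIR}(iii), $\sup_{t\le T}Y_t=O_\PP(\log T)$. Fix $\eta\in(0,\frac1{20}]$. We have
$w\delta\log T\to0$ and $\delta\log^2T\to0$. So, with probability tending to $1$, the conditions
\eqref{small} hold for the first block and for every block with $t_k\le T$ and
$h_k\le2\delta Y_{t_k}$. For such blocks the failure probability in Lemma \ref{track} is smaller
than any power of $1/T$. By induction and a union bound, with probability tending to $1$, all
blocks with $k\le T^3$ and $t_k\le T$ are $\eta$-accurate. By \eqref{clock}, the number of their
steps within $[0,T]$ is then at most
\[
 w+\frac2\delta\int_0^T\frac{\dd t}{Y_t}=O_\PP\bigl(K_T^{1/2}T^2\log^2T\bigr)
 =o_\PP(n_T\wedge T^3).
\]
Thus, with probability tending to $1$, the rule reaches the horizon within its budget and all its
blocks are $\eta$-accurate.

Call a step retained if it enters $\tmu_T$. On retained steps,
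$Y\le2\ee^{-\sqrt T}/\delta=o(1/T)$ by \eqref{clock}. By Lemma \ref{Levy}(ii), the increment of
$J$ over a retained step of length $h$ exceeds $h/T^2$ in modulus with conditional probability at
most $CT^{2\beta}\ee^{-(1-\beta)\sqrt T}$. With probability tending to $1$, this happens for none
of the at most $T^3$ steps. Define the predictable process $\phi$ to be $\delta/h$ on each retained
step of length $h$, and $0$ elsewhere. By \eqref{X}, whenever some step is retained,
\begin{equation}\label{ratio}
 \tmu_T-\mu=\frac{\int_0^T\phi_t\sqrt{Y_t}\,\dd Z_t}{\int_0^T\phi_t\,\dd t}+o_\PP(1/T).
\end{equation}

On retained steps, $|\phi_tY_t-1|\le4\eta$. On the other observed steps, $Y>\ee^{-\sqrt T}$, and
by Lemma \ref{CIR}(ii),
\[
 \EE\int_0^T\bone_{\{Y_t>\ee^{-\sqrt T}\}}\frac{\dd t}{Y_t}\le CT^{3/2}.
\]
The incomplete last step contributes at most $2\delta$ to $\int\dd t/Y_t$. As $\eta$ is arbitrary,
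\eqref{info} gives
\[
 \int_0^T(\phi_tY_t-1)^2\,\frac{\dd t}{Y_t}=o_\PP(T^2).
\]
By Lenglart's inequality, the numerators in \eqref{ratio} and \eqref{MLE} differ by $o_\PP(T)$,
and both are $O_\PP(T)$. By the Cauchy--Schwarz inequality, the denominators differ by
$o_\PP(T^2)$. The limit in \eqref{info} is positive almost surely, so (i) follows.

(ii) We may assume that $n_T\ge T$. By Remark \ref{twopoint}, with $A$ the sure event, the
quantity $\cI$ of Theorem \ref{lower} satisfies $\cI\ge cT^2$ for large $T$. The inequality
$n_T/\log(\ee n_T/T)\ge cT^2$ gives first $n_T\ge cT^2$ and then $n_T\ge c'T^2\log T$. In the
other two cases we have $T\log(\ee n_T/T)\ge cT^2$, which gives the exponential bound.
\end{proof}

\begin{Rem}
If $Y$ is also observed at the sampling times, the logarithmic gap in Theorem \ref{boundary}
disappears. The lower bound $cT^2\log T$ remains valid, by Theorem \ref{lower}. Conversely, take
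steps $s_{i+1}-s_i=\delta Y_{s_i}$ with $\delta\log T\to0$ sufficiently slowly. The proof of (i)
then needs only the first paragraph of the proof of Lemma \ref{track}, with $w=1$. It shows that
every budget with $n_T/(T^2\log T)\to\infty$ suffices. We have not determined the exact
logarithmic factor for prices alone.
\end{Rem}

\appendix
\bigskip
\noindent{\bfseries\Large Appendix}

\section{Estimates for the volatility process}

\begin{Lem}\label{CIR}
Let $\dd Y_t=(a-\kappa Y_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t$ with $a,\sigma>0$ and $\kappa\ge0$.
\begin{enumerate}
\item[\rm(i)] For $q\in\RR$, $y\ge0$ and $h\in(0,1]$,
 \[
  \EE_y\Bigl(\int_0^hY_t\,\dd t\Bigr)^q\le C_q\bigl(h(y+h)\bigr)^q .
 \]
 If $\kappa=0$, this holds for all $h>0$, and so does
 $\EE_y\sup_{t\le h}|Y_t-y|^{2q}\le C_q(h(y+h))^q$ for $q\ge1$.
\item[\rm(ii)] Let $Y_0=y_0>0$ and $\vare\in(0,1]$. Then $\sup_{t\ge0}\EE(Y_t+\vare)^{-1}$ is at
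 most $C\vare^{\nu-1}$ if $\nu<1$, and at most $C\log(\ee/\vare)$ if $\nu=1$.
\item[\rm(iii)] If $\kappa>0$, then $\sup_{t\le T}Y_t=O_\PP(\log T)$ as $T\to\infty$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $\kappa=0$. By scaling we may take $h=1$. The bounds for positive $q$ follow from the
Burkholder--Davis--Gundy and Gronwall inequalities. By \cite[Corollary XI.1.8]{RY}, with
$r:=\sigma\sqrt{\lambda/2}$,
\[
 \EE_y\exp\Bigl\{-\lambda\int_0^1Y_t\,\dd t\Bigr\}
 =(\cosh r)^{-\nu}\exp\Bigl\{-y\lambda\,\frac{\tanh r}r\Bigr\}
 \le\ee^{-c(1+y)(\lambda\wedge\sqrt\lambda)} .
\]
Integration against $\lambda^{|q|-1}\dd\lambda$ gives the bound for $q<0$. For $\kappa>0$, the case
$q>0$ follows by comparison. For $q<0$, write
$Y_t=\ee^{-\kappa t}\widetilde Y_{(\ee^{\kappa t}-1)/\kappa}$, where $\widetilde Y$ solves the
equation with $\kappa=0$. Then $\int_0^hY\ge\ee^{-2\kappa}\int_0^h\widetilde Y$.

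(ii) Put $c_t:=\frac{\sigma^2}2\int_0^t\ee^{-\kappa s}\dd s$. Using $\ee^{-x}\le(1+x)^{-\nu}$ for
$x\ge0$, we get
\[
 \EE\,\ee^{-\lambda Y_t}
 =(1+\lambda c_t)^{-\nu}\exp\Bigl\{-\frac{\lambda y_0\ee^{-\kappa t}}{1+\lambda c_t}\Bigr\}
 \le\bigl(1+\lambda(c_t+y_0\ee^{-\kappa t})\bigr)^{-\nu}\le(1+c\lambda)^{-\nu}.
\]
Integrate this against $\ee^{-\lambda\vare}\dd\lambda$.

(iii) The generator applied to $f(y)=\ee^{\kappa y/\sigma^2}$ is bounded above. Stopping at the
level $r$ gives $\PP(\sup_{t\le T}Y_t\ge r)\le C(1+T)/f(r)$.
\end{proof}

\section{Estimates for the jump process}

\begin{Lem}\label{Levy}
Assume $(\mathrm A_\beta)$. Let $h>0$ and $r\in(0,1]$, and let $J'$ be an independent copy of $J$.
\begin{enumerate}
\item[\rm(i)] $\PP(|J_h-J_h'|>r)\le Chr^{-\beta}$, and $|\operatorname{Re}\Psi(u)|\le C|u|^\beta$
 for $|u|\ge1$.
\item[\rm(ii)] If $\beta<1$, then $J$ is the sum of its jumps, and
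 $\PP(\sum_{t\le h}|\Delta J_t|>r)\le Chr^{-\beta}$.
\item[\rm(iii)] Under $(\mathrm B_\beta)$ and for $h\le1$, the law of $J_h$ has a convolution
 factor whose Fisher information for location is at most $Ch^{-2/\beta}$.
\end{enumerate}
\end{Lem}

\begin{proof}
The L\'evy measure $m_J$ of $J$ is the image of $m$ under $z\mapsto\log(1+z)$. It satisfies the
same bounds as $m$, with other constants. Summation over dyadic shells gives
$m_J(|z|>r)\le Cr^{-\beta}$, and also $\int_{|z|\le r}|z|\,m_J(\dd z)\le Cr^{1-\beta}$ if
$\beta<1$. Split the jumps at the size $r$. Chebyshev's and Markov's inequalities then give the two
probability bounds. The bound on $\Psi$ follows from
$|\operatorname{Re}\Psi(u)|\le2\int(1\wedge u^2z^2)\,m_J(\dd z)$.

For (iii), take the compensated sum of the jumps of modulus at most $h^{1/\beta}$ during $[0,h]$,
and divide it by $h^{1/\beta}$. The resulting variable has a L\'evy measure $m_h$ on $[-1,1]$ with
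$cr^{2-\beta}\le\int_{|z|\le r}z^2\,m_h(\dd z)\le C$, uniformly in $h$. Its characteristic
exponent $\Psi_h$ therefore satisfies $|\Psi_h'(u)|\le C|u|$ and $|\Psi_h''(u)|\le C$, as well as
$\operatorname{Re}\Psi_h(u)\le-c|u|^\beta$ for $|u|\ge1$. By Fourier inversion, its density $f$ is
smooth and
\[
 \overline f(x):=\sup_{|y-x|\le1}\bigl(f(y)+|f''(y)|\bigr)\le\frac C{1+x^2}.
\]
Since $f\ge0$, Taylor's formula gives $|f'(x)|\le f(x)/s+s\overline f(x)/2$ for $s\in(0,1]$.
Choosing $s=(f(x)/\overline f(x))^{1/2}$ where $f(x)>0$, we obtain Glaeser's inequality
$(f')^2\le\frac94f\overline f$. Hence $\int(f')^2/f\le C$, and rescaling proves (iii).
\end{proof}

\section{Limit theorems for martingale differences}

The following statements are Theorem 2.18 and Corollary 3.1 in Hall and Heyde \cite{HaHe}. The
second one is combined with the Cram\'er--Wold device. Its last clause expresses stable convergence
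with a non-random limiting covariance.

\begin{Thm}\label{mart}
Let $(\mathcal H_k)_{k\ge0}$ be a filtration, and let $\Gamma_k$ be integrable,
$\mathcal H_{k+1}$-measurable random vectors with $\EE(\Gamma_k\mid\mathcal H_k)=0$.
\begin{enumerate}
\item[\rm(i)] If $\sum_{k\ge1}k^{-q}\,\EE(|\Gamma_k|^q\mid\mathcal H_k)<\infty$ almost surely for
 some $q\in(1,2]$, then $N^{-1}\sum_{k<N}\Gamma_k\to0$ almost surely.
\item[\rm(ii)] Let the $\Gamma_k$ be square integrable. Suppose that, for a non-random matrix
 $\Sigma_\infty$ and some $q>2$,
 \[
  \frac1N\sum_{k<N}\EE(\Gamma_k\Gamma_k^\top\mid\mathcal H_k)\to\Sigma_\infty,\qquad
  \frac1{N^{q/2}}\sum_{k<N}\EE(|\Gamma_k|^q\mid\mathcal H_k)\to0
 \]
 in probability. Then $N^{-1/2}\sum_{k<N}\Gamma_k\distr\mathcal N(0,\Sigma_\infty)$, and this
 remains true under every absolutely continuous change of the probability measure.
\end{enumerate}
\end{Thm}

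\end{document}
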